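\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\ind}{\mathbb I}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hZ}{\widehat Z}
\newcommand{\Qav}{Q_{\mathrm{av}}}

\title{Virtual-Queue Max-Pressure Control under Uncertain Traffic States:\\ A Worst-Case Optimal Reserve Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Max-pressure (MP) signal control relies on estimates of queues, turning proportions, and saturation service. Tan, Hu, and Wang (2026) proved that their regret-based MP controllers are strongly stable when the net-service reserve $\epsilon_0$ exceeds a loss to which all three estimation errors contribute. We determine the reserve needed in the worst case. Queue estimates may be wrong by any bounded, time-varying factor, the reserve need hold only on average over the current observation, and $\omega$ bounds the error in the predicted conditional mean net service. For every tolerance $\gamma\in(0,1]$, a decentralized MP controller on virtual queues is strongly stable when $\epsilon_0>2\omega+\gamma$, provided that arrivals have bounded second moments. If they have bounded third moments and the service-error bound also holds given the true queues, a single adaptive controller covers all $\epsilon_0>2\omega$. Its long-run mean total queue is $O(\kappa M/(\epsilon_0-2\omega))$ for $M$ movements and queue-error factor $\kappa$. In the worst case over networks and time-varying routing errors, no controller can lower the constant $2$. We also give a two-movement example with $\omega=0$ in which every memoryless controller that does not know the demand has worst-case mean queue $\exp(\Omega(\epsilon_0^{-1/4}))$, whereas the adaptive controller achieves $O(1/\epsilon_0)$.
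\end{abstract}

\section{Introduction}

Max-pressure (MP) control lets each intersection choose its phase from nearby queues while guaranteeing stability of the whole network. The principle is due to \citet{te}, and \citet{wong} and \citet{var} brought it to traffic signals. The classical guarantee presumes that queues, turning proportions, and saturation flows are known. A deployed controller has only estimates of them.

Some estimation errors are known to cost no throughput. These include delayed queue information \citep{esp}, bounded queue errors \citep{hsieh}, and the measurement noise studied by \citet{char}. Uncertain service can be handled through its conditional mean when that mean is known \citep{pet}. Errors proportional to the queue are harder. For example, \citet{transit} obtain a reduced admissible region when connected-vehicle penetration is heterogeneous. The recent composite controller of \citet{zhu} keeps the full region, but in a finite-storage model that uses the true source queues and turning proportions. The closest positive result we know is that of \citet{gjs}. They use logarithmic weights to turn a constant-factor discrepancy in queue length into a bounded discrepancy in weight. With known routes and link rates, this gives positive recurrence through a drift inequality that controls the logarithm of the queue.

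\citet{thw} treat queue, routing, and service errors jointly. Their Theorem~1 shows that Regret MP with aggregation rule $\psi\in\{\mathrm{Sto},\mathrm{DR},\mathrm{Set}\}$ (stochastic, distributionally robust, or support-wise) has mean queue $O(1/(\epsilon_0-\delta^\psi))$ when the net-service reserve $\epsilon_0$ exceeds a loss coefficient $\delta^\psi$. This loss can be positive even when routing and service are known exactly. Two questions follow: how much of the loss is unavoidable, and can the rest be recovered without very long queues?

We answer both by applying the MP rule to virtual queues, which the controller knows exactly. The estimated physical queues only adjust the rates at which the virtual queues are filled. Let $\kappa$ bound the multiplicative queue error, let $\omega$ bound the error in predicted conditional mean net service, and let $M$ be the number of movements. There are four contributions.

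\begin{itemize}
\item \textbf{A lower reserve threshold.}
With bounded second moments of arrivals, a controller tuned to a tolerance $\gamma$ is strongly stable whenever $\epsilon_0>2\omega+\gamma$, for any finite $\kappa$ (Theorem~\ref{thm:fixed}). Queue and service errors may be dependent, and the reserve need hold only on average. In the model of \citet{thw}, two mild structural conditions give $2\omega\le\delta^\psi/2$ for their two proposed controllers (Proposition~\ref{prop:compare}).

\item \textbf{Queues of optimal order.}
Suppose also that third moments are bounded and that the service-error bound holds given the true queues. One adaptive controller then has long-run mean total queue $O(\kappa M/(\epsilon_0-2\omega))$ for all $\epsilon_0>2\omega$ (Theorem~\ref{thm:adaptive}). The constant is absolute. The service process need not be stationary, and the capacity region need not be a polytope.

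\item \textbf{A matching converse.}
For every $\vartheta<2$, there is a network with time-varying routing errors on which no controller can guarantee stability at mean reserve $\vartheta\omega$ (Theorem~\ref{thm:converse}). This holds even if the queues and the demand are known.

\item \textbf{A separation from memoryless rules.}
With $\omega=0$, Regret MP can lose a third of capacity (Proposition~\ref{prop:regret}). On a two-movement example, every memoryless rule that does not know the demand has worst-case mean queue superpolynomial in $1/\epsilon_0$ (Theorem~\ref{thm:memory}). This includes logarithmic weights.
\end{itemize}

Several ingredients are borrowed. Virtual queues are a standard tool \citep{neely}, and \citet{jjs} schedule on shadow queues fed by measured arrivals. No arrival or departure counts are available here. Our Lyapunov weights depend on the unknown demand, as in \citet{bm} and \citet{walton}. The controller also uses an inverse-queue source rate, as in \citet{es}, and integral feedback, as in active queue management \citep{hollot}. To our knowledge, the feedback on the logarithm of the ratio of estimated to virtual queue, and its analysis, are new.

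Section~\ref{sec:model} sets up the model and Section~\ref{sec:control} defines the controllers. Section~\ref{sec:stability} states the stability results, Section~\ref{sec:limits} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. Proofs are collected in the appendices.

\section{Network Model and Traffic-State Uncertainty}
\label{sec:model}

We use the store-and-forward dynamics of \citet{thw} and largely keep their notation. We write $[x]^+=\max\{x,0\}$, $\log^+x=\log\max\{x,1\}$, and $\Pi$ for projection onto $[0,1]$.

\subsection{Queue dynamics}

The network has intersections $n\in\mathcal N$ and $M$ movements, each controlled by one intersection. A network phase is a zero--one vector $\bm s$ in the finite set $\mathcal S=\prod_n\mathcal S_n$. In interval $t=0,1,\ldots$, movement $m$ has queue $Q_m(t)\ge0$, exogenous arrivals $A_m(t)\ge0$, and saturation service $c_m(t)\ge0$. The routing matrix $\bm R(t)=[r_{am}(t)]$ is nonnegative and row-substochastic. The queues evolve by
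\begin{equation}
Q_m(t+1)=Q_m(t)+A_m(t)-D_m(t)+\sum_a r_{am}(t)D_a(t),
\qquad D_m(t)=\min\{Q_m(t),c_m(t)s_m(t)\}.
\label{eq:dyn}
\end{equation}
With $\bm C(t)=\operatorname{diag}\{c_m(t)\}$, the potential net service of a phase is
\[
\bm Z(\bm s,t)=[\bm I-\bm R^\top(t)]\bm C(t)\bm s .
\]

\subsection{Information available to the controller}

Let $(\G_t)$ be the increasing sigma-fields of information available at the decision epochs, with $\G_{-1}$ trivial. Define
\[
\G_t^Q=\sigma(\G_t,\bm Q(t)),\qquad \F_t=\sigma(\G_{t-1},\bm Q(t)).
\]
The controller holds a queue estimate $\widehat{\bm Q}(t)\succeq\bm0$ and a net-service prediction $\widehat{\bm Z}(\bm s,t)=\widehat{\bm B}(t)\bm s$, both $\G_t$-measurable. Column $a$ of $\widehat{\bm B}(t)$ is supported on movement $a$ and its immediate downstream movements.

\begin{assumption}[Bounded primitives]
\label{ass:prim}
For all $m$, $t$, and $\bm s\in\mathcal S$, almost surely,
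\[
\E[A_m(t)\mid\G_t^Q]=\lambda_m,\quad
\E[A_m(t)^2\mid\G_t^Q]\le1,\quad
c_m(t)\le1,\quad \sum_a r_{am}(t)c_a(t)\le1,\quad
|\hZ_m(\bm s,t)|\le1 .
\]
In addition, $\E\|\bm Q(0)\|_2^2<\infty$.
\end{assumption}

\begin{assumption}[Queue error]
\label{ass:queue}
There are a constant $\kappa\ge1$ and $\G_t^Q$-measurable factors $u_m(t)\in[1,\kappa]$ such that $|Q_m(t)-u_m(t)\hQ_m(t)|\le1$.
\end{assumption}

The upper bounds equal to one only fix the unit of traffic: any known finite bounds reduce to these by rescaling. Likewise, an estimate that overcounts by at most a known factor satisfies $u_m\ge1$ after division by that factor. No distribution is assumed for the factors $u_m(t)$, which may be chosen adversarially.

To allow dependence between queue and service errors, we weight the conditional mean net service by the queue-error factor:
\begin{equation}
\bar Z_m(\bm s,t)=\frac{\E[u_m(t)Z_m(\bm s,t)\mid\G_t]}{\E[u_m(t)\mid\G_t]} .
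\label{eq:zbar}
\end{equation}

\begin{assumption}[Mean service error]
\label{ass:service}
There is $\omega\ge0$ such that $|\bar Z_m(\bm s,t)-\hZ_m(\bm s,t)|\le\omega$ almost surely for all $m$, $t$, and $\bm s\in\mathcal S$.
\end{assumption}

The adaptive controller will need the stronger condition
\begin{equation}
\bigl|\E[Z_m(\bm s,t)\mid\G_t^Q]-\hZ_m(\bm s,t)\bigr|\le\omega
\qquad\text{a.s. for all }m,\ t,\ \bm s\in\mathcal S.
\label{eq:strong}
\end{equation}
If $(\bm R(t),\bm C(t))$ is conditionally independent of $\bm Q(t)$ given $\G_t$, the two conditions coincide. Both then say that $\widehat{\bm Z}$ is within $\omega$ of $\E[\bm Z\mid\G_t]$, whatever the size of the queue errors.

\section{Virtual-Queue Max-Pressure Control}
\label{sec:control}

This section defines one phase rule and two ways of tuning it.

\subsection{Phase selection and ratio feedback}

Each movement keeps a virtual queue $X_m(t)$, with $X_m(0)=0$. Put $Y_m(t)=X_m(t)+2$. With a fixed tie-breaking rule, the controller applies
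\begin{align}
\bm s(t)&\in\arg\max_{\bm s\in\mathcal S}\ \bm X^\top(t)\widehat{\bm Z}(\bm s,t),
\label{eq:phase}\\
X_m(t+1)&=\bigl[X_m(t)+\nu_m(t)-\hZ_m(\bm s(t),t)\bigr]^+ .
\label{eq:virtual}
\end{align}
The maximization separates over intersections, and both steps use only neighboring movements. The virtual arrival rate is
\begin{equation}
\nu_m(t)=\nu^0_m(t)+\frac{b}{Y_m(t)},\qquad
\nu^0_m(t)=\min\Bigl\{1,\ \ell_m(t)+g_t\log^+\frac{\beta\hQ_m(t)}{Y_m(t)}\Bigr\},
\label{eq:rate}
\end{equation}
where $\ell_m(t)\in[0,1]$ is a base rate, $g_t>0$ is a gain, $\beta\in(0,1]$, and $b\in\{0,1\}$. A movement thus requests more service when its estimated queue is large relative to its virtual queue. An error by a factor $\kappa$ changes that request by at most $g_t\log\kappa$.

\subsection{Fixed-gain and adaptive tuning}

\paragraph{Fixed-gain Virtual MP.}
For a tolerance $\gamma\in(0,1]$, set
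\[
\ell_m(t)=0,\qquad b=0,\qquad \beta=\frac{\gamma}{12},\qquad g_t=\frac{\gamma}{4\log(2\kappa)} .
\]
A small gain makes the queue error harmless. Its cost is that the physical queue must be much larger than the virtual queue before enough service is requested.

\paragraph{Adaptive Virtual MP.}
The second tuning removes this cost by learning the base rate. Set $b=\beta=1$, $\ell_m(0)=0$, and
\[
g_t=(\log(t+3))^{-1/2},\qquad \alpha_t=(t+1)^{-3/4},\qquad \Gamma_t=(t+1)^{1/8}.
\]
With $J_m(t)=\hQ_m(t)\,\ind\{\hQ_m(t)\le\Gamma_t\}$, update
\begin{equation}
\ell_m(t+1)=\Pi\bigl[\ell_m(t)+\alpha_t\bigl(J_m(t)-200\,Y_m(t+1)\bigr)\bigr].
\label{eq:base}
\end{equation}
The cutoff $\Gamma_t$ stops a very long queue from driving the base rate too high. Such queues are handled by the logarithmic term. Beyond the normalizations of Section~\ref{sec:model}, this controller uses no knowledge of $\bm\lambda$, $\omega$, $\kappa$, or the reserve.

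\section{Network Stability}
\label{sec:stability}

We first define the reserve and derive a drift bound common to both tunings. We then state the two stability theorems and compare them with the guarantee for Regret MP.

\subsection{Stability framework}

\begin{definition}[Strong stability]
The network is strongly stable if
\[
\Qav:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\E\|\bm Q(t)\|_1<\infty .
\]
\end{definition}

\begin{definition}[Mean reserve]
\label{def:reserve}
The demand $\bm\lambda$ has mean reserve $\epsilon_0$ if there are $\G_t$-measurable phase mixtures $\bm\sigma(t)\in\operatorname{co}(\mathcal S)$ with
\[
\E[\bar{\bm Z}(\bm\sigma(t),t)\mid\F_t]\succeq\bm\lambda+\epsilon_0\bm1
\qquad\text{a.s. for every }t.
\]
\end{definition}

This condition averages over the current observation, so it allows intervals in which the observed service is too poor to meet demand. For the rest of this subsection, let Assumptions~\ref{ass:prim}--\ref{ass:service} hold with mean reserve $\epsilon_0>2\omega$, and put
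\[
\epsilon=\epsilon_0-2\omega,\qquad \mu_m=\lambda_m+\omega+\epsilon/2 .
\]
Assumption~\ref{ass:service} gives
\begin{equation}
\E[\hZ_m(\bm\sigma(t),t)\mid\F_t]\ge\mu_m+\epsilon/2,
\qquad\text{and hence}\qquad \mu_m+\epsilon/2\le1 .
\label{eq:feasible}
\end{equation}
The rate $\mu_m$ is therefore low enough for the virtual network to serve and high enough to drain the physical queue. Each of these two requirements consumes one $\omega$ of the reserve.

The analysis uses the excess queue and the weight
\[
W_m(t)=[Q_m(t)-X_m(t)-1]^+,\qquad
\theta_m(t)=\beta\exp\bigl(-[\mu_m-\ell_m(t)]^+/g_t\bigr)\in(0,1].
\]
Omitted time arguments equal $t$.

\begin{lemma}[Feedback inequality]
\label{lem:feedback}
For every movement and interval,
\[
(Y_m-\theta_mW_m)(\nu_m^0-\mu_m)\le g_t\log(2\kappa)\,(Y_m+\theta_mW_m)+Y_m[\ell_m-\mu_m]^+ .
\]
\end{lemma}

The left side is the term that couples virtual and excess queues in the drift. The weight $\theta_m$ is chosen so that, when $\ell_m\le\mu_m$, its two factors have the same sign only if the second is small. Define
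\[
V(t)=\tfrac12\sum_m\bigl(X_m^2+\theta_mW_m^2\bigr),\qquad
N(t)=\sum_m(Y_m+\theta_mW_m),
\]
and let $V^+(t)=\frac12\sum_m\bigl(X_m(t+1)^2+\theta_m(t)W_m(t+1)^2\bigr)$.

\begin{lemma}[Joint drift]
\label{lem:drift}
Under either tuning,
\begin{equation}
\E[V^+(t)-V(t)]\le
\E\Bigl[20M-\bigl(\tfrac\epsilon2-g_t\log(2\kappa)-3\beta\bigr)N(t)+\sum_mY_m[\ell_m-\mu_m]^+\Bigr].
\label{eq:drift}
\end{equation}
If \eqref{eq:strong} holds, the inequality is valid conditionally on $\F_t$ and without the term $3\beta$.
\end{lemma}

The factor $\kappa$ enters only through its product with the gain, which the controller can make small. Both lemmas are proved in Appendix~\ref{app:drift}.

\subsection{Strong stability and queue bounds}

\begin{theorem}[Stability of Fixed-gain Virtual MP]
\label{thm:fixed}
Suppose Assumptions~\ref{ass:prim}--\ref{ass:service} hold and $\gamma\in(0,1]$. If $\bm\lambda$ has mean reserve $\epsilon_0>2\omega+\gamma$, then Fixed-gain Virtual MP is strongly stable and
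\[
\Qav\le\frac{480\,M\,(2\kappa)^{4/\gamma}}{\gamma\,(\epsilon_0-2\omega-\gamma)} .
\]
\end{theorem}

With fixed gains the weights $\theta_m$ are constant, so Lemma~\ref{lem:drift} telescopes. The details are in Appendix~\ref{app:drift}. Under two further conditions, adaptation removes both the tolerance and the exponential constant.

\begin{theorem}[Queue bound for Adaptive Virtual MP]
\label{thm:adaptive}
Suppose Assumptions~\ref{ass:prim} and~\ref{ass:queue} and condition~\eqref{eq:strong} hold. Suppose also that $\E[A_m(t)^3\mid\G_t^Q]\le1$ for all $m,t$ and that $\E\|\bm Q(0)\|_2^3<\infty$. If $\bm\lambda$ has mean reserve $\epsilon_0>2\omega$, then Adaptive Virtual MP is strongly stable and
\[
\Qav\le\frac{80\,(1+200\kappa)\,M}{\epsilon_0-2\omega}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:adaptive}, first shows that the base rate rarely exceeds $\mu_m$. Lemma~\ref{lem:drift} then bounds the virtual queues, and a truncation argument shows that queues above the cutoff are negligible. The update~\eqref{eq:base} finally transfers the bound to the physical queues.

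For fixed $\kappa$, the order $M/\epsilon$ cannot be improved. Take $M$ isolated, always-green movements with $c_m=1/2$, $\omega=0$, and Bernoulli arrivals of mean $1/2-\epsilon$. Each $[Q_m-1/2]^+$ is then a reflected random walk with stationary mean $(1-2\epsilon)/(8\epsilon)$.

\begin{corollary}[Perfect-information region with inexact queues]
\label{cor:iid}
Suppose Assumptions~\ref{ass:prim} and~\ref{ass:queue} and the third-moment conditions hold. Let $(\bm R(t),\bm C(t))$ be i.i.d., independent of $\F_t$, and observed, and take $\widehat{\bm Z}=\bm Z$. If a phase mixture depending only on $(\bm R(t),\bm C(t))$ has mean net service at least $\bm\lambda+\epsilon_0\bm1$ with $\epsilon_0>0$, then Adaptive Virtual MP has $\Qav\le80(1+200\kappa)M/\epsilon_0$.
\end{corollary}

This is Theorem~\ref{thm:adaptive} with $\omega=0$. The demand region is the one that \citet[Corollary~1]{thw} obtain when the whole traffic state is known exactly.

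\subsection{Comparison with Regret MP}

We recall the hypotheses of \citet[Theorem~1]{thw}. Let $\mathcal L_n$ consist of the movements of intersection $n$ and their immediate downstream movements. The local estimation error is a residual $\bm\xi$ in a compact set with a weighted $\ell_1$ metric. It has a queue part and a routing--service part. The true queue is $v_m(\bm\xi)=1/(1+\xi^Q_m)$ times its raw estimate, where $v_m$ is bounded above and away from zero, and $v_m=1$ for an empty queue. Let $z_{n,m}(\bm s_n,\bm\xi)$ be the contribution of intersection $n$ to $Z_m$ under residual $\bm\xi$. It depends on $\bm\xi$ only through the routing--service part. Besides bounded primitives, their hypotheses provide the following.

\begin{enumerate}
\item[(R1)] The law of $\bm\xi$ given $\G_t$ is within $1$-Wasserstein distance $\rho_n$ of a calibrated law $\widehat{\mathbb P}_n$. In their notation, $\rho_n=\tau_n+\varepsilon_n^{\mathrm{cov}}$ for Sto and DR, and $\rho_n=\tau_n+d_n^{\max}$ for Set.
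\item[(R2)] For a raw estimate $\bm q$, the local pressure $\sum_{m\in\mathcal L_n}q_mv_mz_{n,m}$ is $(\beta_n+h_n\|\bm q\|_1)$-Lipschitz in $\bm\xi$, and $\|\bm q\|_1\le b_n+\eta_n\sum_{m\in\mathcal L_n}v_mq_m$. The constants do not depend on $\bm q$.
\item[(R3)] Some $\G_t$-measurable mixtures satisfy $\E[\bm Z(\bm\sigma(t),t)\mid\G_t^Q]\succeq\bm\lambda+\epsilon_0\bm1$ almost surely for every $t$.
\end{enumerate}
They prove strong stability when
\[
\epsilon_0>\delta^\psi=\max_m\sum_{n:\,m\in\mathcal L_n}2a_n^\psi h_n\eta_n ,
\]
with coefficients that satisfy $a_n^{\mathrm{DR}}\ge a_n^{\mathrm{Sto}}=2\rho_n$ and, for Set, $a_n^{\mathrm{Set}}\ge\rho_n$.

From the same calibration we form the prediction
\begin{equation}
\hZ_m(\bm s,t)=\sum_{n:\,m\in\mathcal L_n}\widehat z_{n,m}(\bm s_n),\qquad
\widehat z_{n,m}=\frac{\E_{\widehat{\mathbb P}_n}[v_mz_{n,m}]}{\E_{\widehat{\mathbb P}_n}[v_m]} .
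\label{eq:calibrated}
\end{equation}
Rule~\eqref{eq:phase} is then Stochastic Regret MP with $X_m/\E_{\widehat{\mathbb P}_n}[v_m]$ supplied in place of the queue estimate.

\begin{proposition}[Comparison of thresholds]
\label{prop:compare}
Assume bounded primitives and (R1)--(R3). Suppose further that (i) the bounds in (R2) hold for all $\bm q\succeq\bm0$ on the product of the queue and routing--service parts of the residual support, and (ii) no movement feeds a movement of its own intersection. After normalization, Assumptions~\ref{ass:prim}--\ref{ass:service} hold for the prediction~\eqref{eq:calibrated}, the demand has mean reserve $\epsilon_0$, and one may take
\[
\omega=\max_m\sum_{n:\,m\in\mathcal L_n}\rho_nh_n\eta_n .
\]
Hence $2\omega\le\delta^\psi/2$ for $\psi\in\{\mathrm{Sto},\mathrm{DR}\}$, and $2\omega\le\delta^{\mathrm{Set}}$.
\end{proposition}

Condition~(i) matches the way \citet{thw} verify (R2), by bounding each factor separately. Condition~(ii) holds whenever links join distinct intersections. Under these conditions, Theorem~\ref{thm:fixed} with small enough $\gamma$ covers every demand that their theorem covers, although its queue bound may be larger.

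The factor of two is the smaller part of the gain. When only the queues are uncertain, one may take $\omega=0$, however large $\delta^\psi$ is. The proof of the proposition is in Appendix~\ref{app:compare}.

\section{Limits of Control under Uncertainty}
\label{sec:limits}

This section shows that the threshold cannot be lowered in general and that memory is needed for the queue bound. All proofs are in Appendix~\ref{app:limits}.

\subsection{Optimality of the reserve threshold}

\begin{theorem}[Converse]
\label{thm:converse}
For every $\vartheta\in(0,2)$ there are a two-intersection network, a demand, a prediction $\widehat{\bm Z}$, a value $\omega>0$, and a family of time-varying routing processes with the following properties. Every member satisfies the moment conditions of Theorem~\ref{thm:adaptive}, Assumptions~\ref{ass:prim} and~\ref{ass:queue}, and~\eqref{eq:strong}, with exact queue observations and mean reserve $\vartheta\omega$. Every nonanticipative controller, randomized or not, fails to be strongly stable for some member.
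\end{theorem}

Together with Theorem~\ref{thm:adaptive}, this identifies $2$ as the exact worst-case constant for the mean reserve. It does not address the more restrictive reserve~(R3).

\subsection{Memoryless control}

The part of $\delta^\psi$ caused by queue error reflects a real loss. The following example uses a phase structure familiar from the six-cycle of \citet{dw}.

\begin{proposition}[Capacity loss of Regret MP]
\label{prop:regret}
There is a six-movement intersection with constant, known service and $\kappa=4$ such that, for every common arrival rate $\lambda\in(1/3,1/2)$, condition (R3) holds with $\epsilon_0=1/2-\lambda$, yet from a fixed initial state all queues grow linearly under Stochastic, DR, and Set Regret MP. The calibrated scenario probabilities equal the true long-run frequencies, and the DR radius is arbitrary.
\end{proposition}

Adaptive Virtual MP stabilizes this intersection for every $\lambda<1/2$. One could instead try to repair the instability by transforming the queue estimate, as logarithmic weights do. The next result shows that no such transformation gives a polynomial queue bound in general.

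Consider one intersection with two movements, exactly one of which is served in each interval. Discharged vehicles leave the network. The observed service is $(c_1,c_2)=(U_t,1-U_t)$, with $U_t$ i.i.d.\ uniform on $(0,1)$. Arrivals are constant, $\bm Q(0)=(1,1)$, and $\hQ_m=2^{\lfloor\log_2Q_m\rfloor}$. Thus $\kappa=2$ and $\omega=0$. A controller is \emph{memoryless} if it serves movement~1 with probability $\pi_t(\widehat{\bm Q}(t),U_t)$, where the measurable functions $\pi_t$ do not depend on the demand.

\begin{theorem}[Cost of memoryless control]
\label{thm:memory}
For every $\epsilon\in(0,1/16]$ and every memoryless controller on this intersection, some demand with mean reserve $\epsilon$ has
\[
\Qav\ge2^{\lfloor\epsilon^{-1/4}/6\rfloor-5}.
\]
\end{theorem}

The controller may depend on $\epsilon$ and on time. While queues are short, it sees only a few distinct estimates, and these give too few service vectors to follow a curved capacity boundary. On the same instances, Corollary~\ref{cor:iid} gives $\Qav=O(1/\epsilon)$.

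\section{Conclusion}
\label{sec:conclusion}

When queues are known up to a bounded factor, the worst-case mean reserve required for stability is twice the error in predicted mean net service. Decentralized MP control on virtual queues approaches this threshold under second-moment assumptions. With third moments and condition~\eqref{eq:strong}, one controller covers every reserve above it, with long-run queues of optimal order.

The results are theoretical, and the constants have not been optimized. Theorem~\ref{thm:adaptive} gives no useful transient bound, because its proof waits until $g_t\log(2\kappa)\le\epsilon/4$. It remains open whether that theorem holds under Assumption~\ref{ass:service} alone, and whether the constant $2$ can be lowered under (R3). Finite link storage and switching losses are outside the present model.

\appendix

\section{Proofs for Network Stability}

The movement index is omitted when a single movement is considered. Symbols $Z$ and $\hZ$ without arguments refer to the selected phase $\bm s(t)$.

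\subsection{Drift bound and fixed-gain control}
\label{app:drift}

We begin with some elementary facts. The variables $X(t)$, $\ell(t)$, and $\theta(t)$ are $\G_{t-1}$-measurable, so $W(t)$, $V(t)$, and $N(t)$ are $\F_t$-measurable. The phase $\bm s(t)$ and the rate $\nu(t)\in[0,3/2]$ are $\G_t$-measurable. By~\eqref{eq:feasible}, each of $\epsilon$, $\omega$, and $\mu$ lies in $[0,1]$.

Assumption~\ref{ass:queue} gives $W\le[Q-1]^+\le u\hQ\le Q+1\le W+Y$. In particular,
\begin{equation}
|W-u\hQ|\le Y,\qquad W\le\kappa\hQ,\qquad \hQ\le W+Y .
\label{eq:sandwich}
\end{equation}
Since $cs\le1$, we have $Q-D\le\max\{Q,1\}-cs$. With $D_a\le c_as_a$, equation~\eqref{eq:dyn} gives $Q(t+1)\le\max\{Q,1\}+A-Z$. Also $X(t+1)\ge X+\nu-\hZ$ and $\max\{Q,1\}-X-1\le W$. Hence
\begin{equation}
W(t+1)\le[W+\zeta]^+,\qquad \zeta=A+\hZ-Z-\nu,\qquad |\zeta|\le A+4 .
\label{eq:excess}
\end{equation}
Finally, $-1\le Q(t+1)-Q\le A+1$ and $|\nu-\hZ|\le5/2$, so
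\begin{equation}
|X(t+1)-X|\le5/2,\qquad |W(t+1)-W|\le A+4 .
\label{eq:increments}
\end{equation}
These bounds and the moment assumptions make all expectations below finite.

\begin{proof}[Proof of Lemma~\ref{lem:feedback}]
Write $g=g_t$ and $\mu'=\max\{\mu,\ell\}\in[\ell,1]$. By the definition of $\theta$,
\[
\ell+g\log(\beta\hQ/Y)=\mu'+g\log(\theta\hQ/Y),
\]
with $\log0=-\infty$. The rate $\nu^0$ is the projection of this number onto $[\ell,1]$. Therefore $\nu^0-\mu'$ lies between $0$ and $g\log(\theta\hQ/Y)$.

The product $(Y-\theta W)(\nu^0-\mu')$ can be positive in only two cases.
\begin{itemize}
\item If $\theta W>Y$ and $\nu^0<\mu'$, then $\theta\hQ/Y>1/\kappa$ by~\eqref{eq:sandwich}. The product is at most $\theta Wg\log\kappa$.
\item If $\theta W<Y$ and $\nu^0>\mu'$, then $\theta\hQ\le\theta W+\theta Y\le2Y$. The product is at most $Yg\log2$.
\end{itemize}
Adding $(Y-\theta W)(\mu'-\mu)\le Y[\ell-\mu]^+$ completes the proof.
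\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Squaring \eqref{eq:virtual} and~\eqref{eq:excess} gives
\[
V^+-V\le\sum_m\Bigl[X_m(\nu_m-\hZ_m)+\theta_mW_m\zeta_m+\tfrac{25}8+\tfrac12(A_m+4)^2\Bigr].
\]
The last two terms together have conditional mean at most $16$. Because $\bm s(t)$ maximizes a linear function, \eqref{eq:phase} and~\eqref{eq:feasible} give
\[
\E\Bigl[\sum_mX_m\hZ_m\Bigm|\F_t\Bigr]\ge\sum_mX_m(\mu_m+\epsilon/2).
\]
Under~\eqref{eq:strong},
\begin{equation}
\E[\zeta\mid\G_t^Q]\le\lambda+\omega-\nu=\mu-\epsilon/2-\nu .
\label{eq:zeta}
\end{equation}
Under Assumption~\ref{ass:service} alone, we have $\E[u\hQ(\hZ-Z-\omega)\mid\G_t]\le0$. Since $|W-u\hQ|\le Y$ and $|\hZ-Z-\omega|\le3$, it follows that
\[
\E[\theta W\zeta\mid\G_t]\le\E[\theta W(\mu-\epsilon/2-\nu)\mid\G_t]+3\beta Y .
\]
Apart from the terms $3\beta Y_m$, whose sum is at most $3\beta N$, each movement thus contributes at most the mean of
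\[
16+(X-\theta W)(\nu-\mu)-\tfrac\epsilon2(X+\theta W).
\]
Use $X=Y-2$, $|\nu^0-\mu|\le1$, $(X-\theta W)b/Y\le1$, and $\epsilon\le1$. The last expression is then at most
\[
20+(Y-\theta W)(\nu^0-\mu)-\tfrac\epsilon2(Y+\theta W).
\]
Lemma~\ref{lem:feedback} now gives~\eqref{eq:drift}. Under~\eqref{eq:strong}, we use~\eqref{eq:zeta}, and every step is valid given $\F_t\subseteq\G_t^Q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Here $V^+(t)=V(t+1)$, $\ell_m=0$, and $g_t\log(2\kappa)+3\beta=\gamma/2$. Summing~\eqref{eq:drift} over time gives
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E N(t)\le\frac{40M}{\epsilon-\gamma}.
\]
Since $\mu_m\le1$, every weight satisfies $\theta_m\ge(\gamma/12)(2\kappa)^{-4/\gamma}$. The claim follows from $\|\bm Q\|_1\le\sum_m(Y_m+W_m)\le N/\min_m\theta_m$.
\end{proof}

\subsection{Adaptive control}
\label{app:adaptive}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
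In this proof, $O(\cdot)$ and $o(\cdot)$ may depend on $\epsilon$, $\kappa$, $M$, and the initial distribution. We use two observations repeatedly.

First, $1/\alpha_t$ is increasing. For any sequence $x_t\in[0,1]$ and any $0\le t_1<T$, summation by parts therefore gives
\begin{equation}
\Bigl|\sum_{t=t_1}^{T-1}\frac{x_{t+1}-x_t}{\alpha_t}\Bigr|\le\frac1{\alpha_{T-1}}=T^{3/4}.
\label{eq:abel}
\end{equation}

Second, $\ell$ can increase at time $t$ only if $\hQ(t)\le\Gamma_t$. The increase is then at most $\alpha_t\Gamma_t$, and $W(t+1)\le\kappa\Gamma_t+A(t)+4$ by \eqref{eq:sandwich} and~\eqref{eq:increments}. Minkowski's inequality gives, for $k\in\{2,3\}$,
\begin{equation}
\E\bigl[[\ell(t+1)-\ell(t)]^+W(t+1)^k\bigr]\le\alpha_t\Gamma_t(6\kappa\Gamma_t)^3=216\kappa^3(t+1)^{-1/4}.
\label{eq:slow}
\end{equation}

\emph{Step 1: the base rate rarely overshoots.}
Define the convex function $\phi:[0,1]\to[0,1]$ by $\phi(0)=0$ and $\phi'(x)=\Pi[2(x-\lambda-\omega)/\epsilon]$. Put $p(t)=\phi'(\ell(t))$. Then $p(0)=0$ and $[\ell-\mu]^+\le p\le1$.

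If $p(t+1)>0$, then $\ell(t+1)>0$, so the projection in~\eqref{eq:base} has not increased its argument. Moreover,
\[
J(t)\le Q(t)+1\le Q(t+1)+2\le W(t+1)+2Y(t+1).
\]
By convexity,
\[
\phi(\ell(t+1))-\phi(\ell(t))\le p(t+1)\bigl(\ell(t+1)-\ell(t)\bigr)
\le\alpha_tp(t+1)\bigl(W(t+1)-198Y(t+1)\bigr).
\]
Dividing by $\alpha_t$ and applying~\eqref{eq:abel} yields
\begin{equation}
\sum_{t=1}^Tp(t)\bigl(198Y(t)-W(t)\bigr)\le T^{3/4}.
\label{eq:over1}
\end{equation}

On $\{p(t)>0\}$ we have $\nu^0\ge\ell>\lambda+\omega$, so~\eqref{eq:zeta} gives $\E[\zeta\mid\G_t^Q]\le-1/Y$. For $W\ge0$ and real $\zeta$,
\[
([W+\zeta]^+)^3\le W^3+3W^2\zeta+3W\zeta^2+|\zeta|^3,
\]
because the right side is nonnegative and at least $(W+\zeta)^3$. The conditional second and third moments of $|\zeta|$ are at most $25$ and $125$. Thus, on $\{p(t)>0\}$,
\[
\tfrac13\E[W(t+1)^3-W^3\mid\G_t^Q]\le-\frac{W^2}Y+25W+42\le-W+190Y .
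\]
The last step uses $W^2/Y\ge26W-169Y$ and $Y\ge2$. Multiply by $p(t)$ and sum by parts, using $p(0)=0$. Since $\phi'$ is nondecreasing and $(2/\epsilon)$-Lipschitz, \eqref{eq:slow} gives
\begin{equation}
\sum_{t=1}^T\E\bigl[p(t)(W(t)-190Y(t))\bigr]
\le\frac13\sum_{t=1}^T\E\bigl[[p(t)-p(t-1)]^+W(t)^3\bigr]=O(T^{3/4}).
\label{eq:over2}
\end{equation}
Adding the expectation of~\eqref{eq:over1} to~\eqref{eq:over2} gives $\sum_{t\le T}\E[p(t)Y(t)]=O(T^{3/4})$.

\emph{Step 2: the weighted queues are bounded on average.}
Since $g_t$ decreases,
\[
\theta(t+1)\le\exp\bigl(-[\mu-\ell(t+1)]^+/g_t\bigr)\le\theta(t)+[\ell(t+1)-\ell(t)]^+/g_t .
\]
Define $\mathcal E(t)=[V(t+1)-V^+(t)]^++\sum_mp_m(t)Y_m(t)$. By~\eqref{eq:slow} and Step~1,
\begin{equation}
\sum_{t<T}\E\,\mathcal E(t)\le T^{3/4+o(1)}.
\label{eq:errors}
\end{equation}
Choose $t_0$ so that $g_t\log(2\kappa)\le\epsilon/4$ and $\alpha_t\Gamma_t\le\epsilon/2$ for $t\ge t_0$. For such $t$, Lemma~\ref{lem:drift} gives
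\begin{equation}
\E[V^+-V\mid\F_t]\le20M-\frac\epsilon4N+\sum_mp_mY_m .
\label{eq:conddrift}
\end{equation}
Summing over time and using~\eqref{eq:errors}, we obtain
\begin{equation}
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E N(t)\le\frac{80M}\epsilon .
\label{eq:N}
\end{equation}
For $t\le T$, every weight satisfies $\theta_m(t)\ge e^{-1/g_T}=T^{-o(1)}$. Consequently,
\begin{equation}
\sum_{t<T}\E\sqrt{V(t)}\le\sum_{t<T}\sum_m\E[Y_m(t)+W_m(t)]\le T^{1+o(1)}.
\label{eq:crude}
\end{equation}

\emph{Step 3: queues above the cutoff are negligible.}
Fix a large $T$, put $\Lambda=T^{1/32}$, and let
\[
f(v)=\int_0^v\min\{1,\sqrt x/\Lambda\}\,dx .
\]
Set $d=|\sqrt{V^+}-\sqrt V|$. The triangle inequality and~\eqref{eq:increments} give $d\le\sum_m(A_m+7)$. We also have $|V^+-V|\le2d\sqrt V+d^2$ and $|f'(V^+)-f'(V)|\le d/\Lambda$. By convexity,
\[
f(V^+)-f(V)\le f'(V^+)(V^+-V)\le f'(V)(V^+-V)+\frac{2d^2\sqrt V+d^3}\Lambda .
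\]
The factor $f'(V)$ is $\F_t$-measurable and equals $\min\{1,\sqrt V/\Lambda\}$. The function $f$ is nondecreasing and $1$-Lipschitz, and $\E[d^3\mid\F_t]$ is bounded. Hence~\eqref{eq:conddrift} gives, for $t\ge t_0$,
\[
\E[f(V(t+1))-f(V(t))]\le-\frac\epsilon4\E[f'(V)N]+\E\,\mathcal E(t)+O\Bigl(\frac{1+\E\sqrt V}\Lambda\Bigr).
\]
Sum over $t$, and use \eqref{eq:errors}, \eqref{eq:crude}, and $0\le f(v)\le v$. This gives
\begin{equation}
\sum_{t_0\le t<T}\E\bigl[N(t)\,\ind\{V(t)\ge\Lambda^2\}\bigr]\le T^{31/32+o(1)}.
\label{eq:tailN}
\end{equation}
Suppose that $\sqrt T\le t<T$ and $\hQ_m(t)>\Gamma_t$. Then $W_m+X_m+2>T^{1/16}$ by~\eqref{eq:sandwich}, so for large $T$,
\[
V(t)\ge\tfrac14\theta_m(W_m+X_m)^2\ge T^{1/8-o(1)}\ge\Lambda^2 .
\]
For these times we use $W_m\le T^{o(1)}N$ and~\eqref{eq:tailN}. For $t<\sqrt T$ we use~\eqref{eq:crude} with horizon $\lceil\sqrt T\rceil$. The result is
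\begin{equation}
\sum_{t<T}\E\bigl[W_m(t)\,\ind\{\hQ_m(t)>\Gamma_t\}\bigr]\le T^{31/32+o(1)}+T^{1/2+o(1)}=o(T).
\label{eq:tail}
\end{equation}

\emph{Step 4: transfer to the physical queues.}
Let $t\ge t_0$. If $\ell(t)<\mu\le1-\epsilon/2$, the argument of $\Pi$ in~\eqref{eq:base} is at most one, so the projection cannot decrease it. In all cases, $\ell(t+1)\ge\ell(t)-200\alpha_tY(t+1)$. Therefore
\[
\ell(t+1)-\ell(t)\ge\alpha_t\bigl(J(t)\,\ind\{\ell(t)<\mu\}-200Y(t+1)\bigr),
\]
and~\eqref{eq:abel} gives
\begin{equation}
\sum_{t=t_0}^{T-1}J(t)\,\ind\{\ell(t)<\mu\}\le T^{3/4}+200\sum_{t\le T}Y(t).
\label{eq:transfer}
\end{equation}
If $\ell\ge\mu$, then $\theta=1$. If $\hQ\le\Gamma_t$, then $W\le\kappa J$. Hence
\[
Q\le Y+W\le(Y+\theta W)+\kappa J\,\ind\{\ell<\mu\}+W\,\ind\{\hQ>\Gamma_t\}.
\]
Sum over movements and time. Equations \eqref{eq:N}, \eqref{eq:tail}, and~\eqref{eq:transfer}, together with $\sum_mY_m\le N$, give $\Qav\le(1+200\kappa)\,80M/\epsilon$.
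\end{proof}

\subsection{Comparison of thresholds}
\label{app:compare}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Compactness of the residual supports bounds the prediction, so Assumption~\ref{ass:prim} holds in a suitable unit. A change of unit scales $\epsilon_0$, $\omega$, and $\delta^\psi$ equally. After rescaling the estimates, Assumption~\ref{ass:queue} holds with $u_m$ a constant multiple of $v_m$. The factor $v_m$ is $\G_t^Q$-measurable, because it is the ratio of the queue to its raw estimate, or one if the queue is empty. Multiplying component $m$ of (R3) by $u_m$ and conditioning on $\G_t$ gives $\bar Z_m(\bm\sigma(t),t)\ge\lambda_m+\epsilon_0$. The demand therefore has mean reserve $\epsilon_0$.

Fix $n$, $m\in\mathcal L_n$, and $\bm s_n$, and abbreviate $v=v_m$, $z=z_{n,m}$, and $\widehat z=\widehat z_{n,m}$. In (R2), let $q_m\to\infty$ with the other coordinates zero. This shows that $vz$ is $h_n$-Lipschitz on the product support and that $v\ge1/\eta_n$.

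By~(ii), $z$ has constant sign. It is nonnegative if $n$ controls $m$ and nonpositive otherwise. Since $\widehat z$ is a convex combination of values of $z$, we have $|z-\widehat z|\le\sup|z|$.

Let $G=v(z-\widehat z)$. If only the routing--service part of $\bm\xi$ changes, then $G$ and $vz$ change by the same amount. If only the queue part changes, then $G$ changes by at most $|\Delta v|\sup|z|$. By~(i), this is at most $h_n$ times the distance moved. The metric is additive over the two parts, so $G$ is $h_n$-Lipschitz.

The mean of $G$ under $\widehat{\mathbb P}_n$ is zero by~\eqref{eq:calibrated}. Condition (R1) therefore gives $|\E[G\mid\G_t]|\le\rho_nh_n$. Divide by $\E[v\mid\G_t]\ge1/\eta_n$ and sum over the intersections with $m\in\mathcal L_n$. This gives $|\bar Z_m-\hZ_m|\le\sum_{n:m\in\mathcal L_n}\rho_nh_n\eta_n$. The inequalities for $\delta^\psi$ follow from those for $a_n^\psi$.
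\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:limits}

In each example, queues change by a bounded amount per interval. If $\E\|\bm Q(T)\|_1\ge cT$ for some $c>0$ and infinitely many $T$, then $\sum_{t\le T}\E\|\bm Q(t)\|_1$ is of order $T^2$ along those times. Strong stability therefore implies
\begin{equation}
\E\|\bm Q(T)\|_1=o(T).
\label{eq:ratestable}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Choose $k\ge3$ with $2(1-1/k)(1-2/k)>\vartheta$. Put $\omega=k^{-2}$ and $\epsilon_0=\vartheta\omega$. The first intersection has movements $1,\ldots,k$ and serves exactly one at a time. The second has a single, always-green movement $0$, from which vehicles exit. All saturation services equal one, and $\bm Q(0)=\bm0$. Arrivals are constant, with $\lambda_0=1-\epsilon_0$ and $\lambda_a=1/k-\epsilon_0$ for $a\ge1$.

The controller observes the queues and a label $I_t$, which is uniform on $\{1,\ldots,k\}$ and independent of the past. The family is indexed by deterministic sequences $\chi=(\chi_t)$ in $\{1,\ldots,k\}$. In interval $t$, the upstream movement congruent to $I_t+\chi_t$ modulo $k$ is called \emph{free} and has $r_{a0}(t)=0$. Every other upstream movement has $r_{a0}(t)=2\omega$. All remaining discharged traffic exits.

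The prediction uses $\widehat r_{a0}=\omega$, so $|Z_m-\hZ_m|\le\omega$ always. The bounds in Assumption~\ref{ass:prim} and the third-moment conditions hold. For fixed $\chi$, the rule that serves the free movement is $\G_t$-measurable. It gives $Z_0=1$ and $\E[Z_a\mid\F_t]=1/k$, so the demand has mean reserve $\epsilon_0$.

Now fix a controller and draw the $\chi_t$ independently and uniformly. The free movement is then uniform and independent of $(\bm Q(t),\bm s(t))$. The expected routed inflow to movement $0$ is $\bar r\,\E\sum_{a\ge1}D_a(t)$, where $\bar r=2\omega(1-1/k)$. For $\Phi=Q_0+\bar r\sum_{a\ge1}Q_a$, the upstream discharges cancel in expectation. Thus
\[
\E[\Phi(t+1)-\Phi(t)]\ge\bar r(1-k\epsilon_0)-\epsilon_0
\ge\omega\bigl[2(1-1/k)(1-2/k)-\vartheta\bigr]>0 .
\]
Since $\Phi(T)/T$ is bounded, the reverse Fatou lemma gives a sequence $\chi$ with $\limsup_T\E[\Phi(T)\mid\chi]/T>0$. For that member of the family, \eqref{eq:ratestable} fails.
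\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
The phases are the triples $\{1,3,5\}$ and $\{2,4,6\}$ and the pairs $P_0=\{1,4\}$, $P_1=\{2,5\}$, and $P_2=\{3,6\}$. Each triple contains one movement from each pair. Service equals one, discharged vehicles exit, arrivals are constant, and $Q_m(0)=9$. Mixing the two triples equally gives (R3).

In scenario $j\in\{0,1,2\}$, the raw estimate is $2Q_m$ on $P_j$ and $Q_m/2$ elsewhere. Each scenario has calibrated probability $1/3$, and the realized scenario is $j=t\bmod3$. The regret of a phase in a scenario is the largest reconstructed pressure minus that of the phase. Each of the three controllers minimizes a score lying between the calibrated mean regret and the maximum regret \citep[Proposition~4]{thw}.

Suppose all queues lie in $[q,q+1]$ for some $q\ge8$. Scenario $j$ reconstructs the true queues, and the regret of $P_j$ there is at most $3(q+1)-2q=q+3$. A scenario $i\ne j$ multiplies the true queues by $4$ on $P_j$, by $1/4$ on $P_i$, and by $1$ on the remaining pair. There $P_j$ has pressure at least $8q$, and every other phase has pressure at most $\frac{21}4(q+1)<8q$.

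The maximum regret of $P_j$ is therefore at most $q+3$. Every other phase has mean regret at least
\[
\tfrac23\bigl(8q-\tfrac{21}4(q+1)\bigr)=\tfrac{11}6q-\tfrac72>q+3 .
\]
All three controllers select $P_j$. By induction, $Q_m(t)=9+\lambda t-n_m(t)$ with $n_m(t)\in\{\lfloor t/3\rfloor,\lceil t/3\rceil\}$. These queues stay at least $8$ and within one of each other, and they grow at rate $\lambda-1/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
For $x\in[1/4,3/4]$, serving movement~1 exactly when $U_t>x$ gives mean service
\[
\bm z(x)=\bigl((1-x^2)/2,\ x-x^2/2\bigr).
\]
The demand $\bm\lambda=\bm z(x)-\epsilon\bm1$ has mean reserve $\epsilon$. Its components are at least $7/32-1/16>1/8$, so both queues always exceed $1/8$.

Let $\bm w=(1-x,x)$, and note that $w_1c_1-w_2c_2=U_t-x$. Consider a rule that serves movement~1 with probability $\pi(U_t)$, and put $y=1-\int_0^1\pi$. Its mean $\bm w$-weighted service falls short of $\bm w^\top\bm z(x)$ by
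\begin{equation}
\int_0^x(x-v)\pi(v)\,dv+\int_x^1(v-x)(1-\pi(v))\,dv\ \ge\ \frac{(x-y)^2}2 .
\label{eq:shortfall}
\end{equation}
Indeed, if $y>x$, then $\int_x^1(1-\pi)\ge y-x$. Because $0\le1-\pi\le1$, the second integral is at least $\int_x^y(v-x)\,dv$. The case $y<x$ is symmetric.

Let $K=\lfloor\epsilon^{-1/4}/6\rfloor$ and $\mathcal B=\{2^i:-3\le i\le K-4\}^2$, a set of $K^2$ estimates. If $\widehat{\bm Q}(t)\notin\mathcal B$, then $\|\bm Q(t)\|_1\ge2^{K-3}$. For $\bm q\in\mathcal B$, put $y_t(\bm q)=1-\int_0^1\pi_t(\bm q,v)\,dv$. Call $t$ \emph{favorable} for $x$ if $|x-y_t(\bm q)|<2\sqrt\epsilon$ for some $\bm q\in\mathcal B$.

For each $t$, the set of such $x$ has length at most $4\sqrt\epsilon K^2\le1/9$. This is at most $2/9$ of the interval $[1/4,3/4]$. By Fatou's lemma, there are an $x$ and arbitrarily large horizons $T$ for which at most $T/4$ of the times $t<T$ are favorable. Fix this $x$ and the corresponding demand.

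Let $\bar p_T=T^{-1}\sum_{t<T}\Pr\{\widehat{\bm Q}(t)\in\mathcal B\}$. The shortfall in~\eqref{eq:shortfall} is always nonnegative. It is at least $2\epsilon$ when $t$ is not favorable and $\widehat{\bm Q}(t)\in\mathcal B$. Discharge never exceeds potential service, so along the chosen horizons
\[
\E[\bm w^\top\bm Q(T)]\ge2\epsilon T(\bar p_T-1/4)-\epsilon T=2\epsilon T(\bar p_T-3/4).
\]
If $\Qav=\infty$, there is nothing to prove. Otherwise~\eqref{eq:ratestable} gives $\bar p_T\le3/4+o(1)$ along these horizons. Hence $\Qav\ge\frac14\,2^{K-3}=2^{K-5}$.
\end{proof}

\end{document}
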